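# The limits of the Glowinski–Le Tallec splitting method with variable parameters for equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Vuong and Strodiot proved that the Glowinski–Le Tallec splitting method, with suitable constant parameters, converges at the linear rate $1-\sigma\delta$ when the single-valued operator is $\sigma$-co-coercive and $\delta$-strongly monotone. We show that no choice of parameters improves the order of this rate. For $\sigma\delta<1/350$, we construct one finite-dimensional affine equilibrium problem and one starting point such that the relative error after $k$ iterations is at least $(1-350\sigma\delta)^k$ for every sequence of positive parameters, adaptive or not. We then give three situations in which variable parameters do help. Put $\kappa=1/(\sigma\delta)$. If the normal cone is replaced by a Lipschitz continuous monotone operator, the optimal number of iterations per digit is of order $\sqrt\kappa$. For affine problems on affine subspaces whose operator has angle at most $\psi<\pi/2$, it is $\kappa^{\pi/(2\pi-2\psi)+o(1)}$. For gradient operators on arbitrary closed convex sets, it is $O(\kappa^{0.7865})$.

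**Keywords** Glowinski–Le Tallec splitting method · Equilibrium problem · Variable parameters · Lower bound · Linear convergence

## 1 Introduction

An equilibrium problem [5] asks for a point $x^*$ of a closed convex set $C$ such that $f(x^*,y)\ge0$ for all $y\in C$. When $f(x,x)=0$ and $f(x,\cdot)$ is convex and differentiable, this amounts to finding a zero of $A+B$, where $A=N_C$ and $Bx=\nabla_2f(x,x)$. Vuong and Strodiot [15] solve this inclusion by the splitting method of Glowinski and Le Tallec [10], which has two parameters $\lambda_1,\lambda_2$. Improving on [12], they obtain the rate $1-\sigma\delta$ for a $\sigma$-co-coercive and $\delta$-strongly monotone operator $B$. They observe numerically that large values of $\lambda_2$ are beneficial, and they propose the study of other choices of the parameters.

There are reasons to expect a large gain. Variable steps accelerate the gradient method for quadratic functions [16] and for convex functions [1,11,17], also under constraints [6]. These methods are explicit, and their limits are known [3,8,13]. The Glowinski–Le Tallec method also uses the resolvent of $B$, so those limits do not apply to it. In fact, with the same two resolvents, the Peaceman–Rachford method [14] has a rate of about $1-\sqrt{\sigma\delta}$ [9]. We know of no published lower bound for the Glowinski–Le Tallec method.

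Our main result is that no sequence of parameters improves the order of the rate of [15] on equilibrium problems. The example is fixed before the parameters are chosen. Hence the result covers line searches, random rules, and even rules that know the solution. The proof rests on a factorization: on suitable constrained problems, an iteration is equivalent to two explicit steps and an averaged implicit step, and the implicit step is always short compared with the explicit ones.

We also determine the gain on several other classes. With $\kappa=1/(\sigma\delta)$, the table gives the factor of $\ln(1/\varepsilon)$ in the worst-case number of iterations needed to reach a small relative error $\varepsilon$ with the best parameters.

| Class of problems | Factor | Theorem |
|---|---|---|
| $A=N_C$, general $B$ | $\Theta(\kappa)$ | 3.1, with [15] |
| $A$ Lipschitz continuous with a known constant | $\Theta(\sqrt\kappa)$ | 3.2 |
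| $C$ affine, $B$ affine of angle at most $\psi<\pi/2$ | $\kappa^{\pi/(2\pi-2\psi)+o(1)}$ | 4.1 |
| $C$ affine, $B$ affine and symmetric | $(\frac14+o(1))\sqrt\kappa$ | 4.2 |
| $A=N_C$, $B$ a gradient | $\Omega(\sqrt\kappa)$ and $O(\kappa^{0.7865})$ | 4.2, 4.3 |

Section 2 introduces the test problems. Section 3 contains the main lower bound and the case of a Lipschitz continuous $A$. Section 4 treats structured equilibrium problems, and Section 5 lists what remains open.

## 2 Preliminaries

Let $H$ be a real Hilbert space and let $J_T=(I+T)^{-1}$. Throughout, $A$ is maximal monotone and $B:H\to H$ satisfies
$$\langle Bx-By,x-y\rangle\ge\max\{\sigma\|Bx-By\|^2,\ \delta\|x-y\|^2\}\quad\forall x,y\in H. \tag{2.1}$$
We assume $\kappa=1/(\sigma\delta)>1$, and $x^*$ denotes the unique zero of $A+B$. We write $a_k,b_k>0$ for the values of $\lambda_1,\lambda_2$ at iteration $k$. The method of [15] is then
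$$\begin{cases}\bar y^k=J_{a_kA}(x^k-a_kBx^k),\\ u^k=(x^k-\bar y^k)/a_k-Bx^k\in A\bar y^k,\\ z^k=J_{b_kB}(\bar y^k-b_ku^k),\\ x^{k+1}=J_{a_kA}(z^k-a_kBz^k).\end{cases}\tag{2.2}$$
For $A=N_C$, the resolvent $J_{aA}$ is the projection $P_C$.

**Definition 2.1** An equilibrium problem is *affine* if $C$ is a closed affine subspace and $f(x,y)=\langle Mx+q,y-x\rangle$ with $M$ linear and bounded, so that $Bx=Mx+q$. It has *angle at most $\psi$* if the numerical range of the complexification of $M$ lies in the sector $|\arg\zeta|\le\psi$.

**Lemma 2.1** *Consider an affine problem with $C=x^*+V$, and let $P$ be the orthogonal projector onto $V$. An iteration with parameters $(a,b)$ maps $x^*+e\in C$ to $x^*+e^+$, where*
$$e^+=e-(2a+b)PMe+(a+b)^2PM(I+bM)^{-1}PMe. \tag{2.3}$$

*Proof* Let $x=x^*+e$. Since $Bx^*\in V^\perp$, the vector $d=PBx$ equals $PMe$. We have $\bar y=x-ad$ and $u=d-Bx$. Hence $\bar y-bu=x+bBx-(a+b)d$, which gives
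$$z=x-(a+b)(I+bM)^{-1}d. \tag{2.4}$$
Now $e^+=P(I-aM)(z-x^*)$, and $(I-aM)(I+bM)^{-1}=I-(a+b)M(I+bM)^{-1}$. □

**Remark 2.1** Let $M_V=PM|_V$. As $b\to0$, the map (2.3) tends in norm to $(I-aM_V)^2$, uniformly over all $M$ satisfying (2.1).

We now define the test problems. Let $n\ge2$, $0<h_1<\dots<h_n$ and $m_i>0$ satisfy
$$\sum_{i=1}^n m_i=\sum_{i=1}^n m_i/h_i=1. \tag{2.5}$$
Let $Q=\operatorname{diag}(h_i)$, and let $v$ be the unit vector with entries $\sqrt{m_i/h_i}$. Given complex numbers $\zeta_1,\dots,\zeta_N$, consider $H=(\mathbb C^n)^N$ as a real Hilbert space and set
$$M=\zeta_1Q\oplus\dots\oplus\zeta_NQ,\qquad q=0,\qquad C=(\mathbb Cv)^N. \tag{2.6}$$
Since $M$ is diagonal, (2.1) holds as soon as
$$\operatorname{Re}\zeta_j\ge\delta/h_1\quad\text{and}\quad\operatorname{Re}(1/\zeta_j)\ge\sigma h_n\quad\forall j. \tag{2.7}$$
The solution is $x^*=0$. By Lemma 2.1, an iteration multiplies the $j$th component of a point of $C$ by $g_{a,b}(\zeta_j)$, where
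$$g_{a,b}(\zeta)=1-(2a+b)\zeta+(a+b)^2\zeta^2\sum_{i=1}^n\frac{m_i}{1+bh_i\zeta}. \tag{2.8}$$

**Lemma 2.2** *Let $\mu_j>0$ with $\sum_j\mu_j=1$, and suppose that $\prod_j|g_{a,b}(\zeta_j)|^{\mu_j}\ge\gamma$ for all $a,b>0$. Then, for problem (2.6) and $x^0=(\sqrt{\mu_j}\,v)_j$, we have $\|x^k\|\ge\gamma^k\|x^0\|$ for all $k$ and all sequences of parameters.*

*Proof* We have $\|x^0\|=1$ and $\|x^k\|^2=\sum_j\mu_j\prod_{l<k}|g_{a_l,b_l}(\zeta_j)|^2$. Apply the weighted arithmetic–geometric mean inequality. □

We shall also use two known facts. The first is the real part of the classical formula $\int_0^\infty\operatorname{Log}(1+t\zeta)\,t^{-1-\nu}dt=\pi\zeta^\nu/(\nu\sin\pi\nu)$.

**Lemma 2.3** *For $0<\nu<1$ and $0<\psi\le\pi$,*
$$\int_0^\infty\ln|1-te^{i\psi}|\,\frac{dt}{t^{1+\nu}}=\frac{\pi\cos(\nu(\pi-\psi))}{\nu\sin\pi\nu}.$$

**Lemma 2.4** ([7]) *If $T$ is a bounded operator on a complex Hilbert space and $R$ is a polynomial, then $\|R(T)\|$ is at most $1+\sqrt2$ times the supremum of $|R|$ on the numerical range of $T$.*

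## 3 Lower bounds for the Glowinski–Le Tallec splitting method

The following factorization is the basis of our lower bounds.

**Proposition 3.1** *For all $a,b>0$ there are numbers $0<r_1<a<r_2$ such that*
$$g_{a,b}(\zeta)=(1-r_1\zeta)(1-r_2\zeta)E(\zeta),\qquad E(\zeta)=\sum_{i=1}^n\frac{\beta_i}{1+bh_i\zeta},$$
*where*
$$\beta_i=\frac{(a+b)^2m_i}{(r_1+bh_i)(r_2+bh_i)}>0,\qquad\sum_i\beta_i=1.$$
*Moreover, $\omega=\sum_i\beta_ibh_i$ satisfies $r_1+r_2+\omega=2a+b$.*

*Proof* Consider
$$\Phi(\xi)=\xi\,g_{a,b}(1/\xi)=\xi-(2a+b)+(a+b)^2\sum_i\frac{m_i}{\xi+bh_i}.$$
By (2.5), $\Phi(0)=a^2/b>0$. Also by (2.5), the weights $m_i/h_i$ sum to one and give the numbers $h_i$ mean one. The strict concavity of $h\mapsto h/(a+bh)$ therefore yields $\sum_im_i/(a+bh_i)<1/(a+b)$, that is, $\Phi(a)<0$. Since $\Phi(+\infty)=+\infty$, there are zeros $r_1\in(0,a)$ and $r_2>a$.

The rational function $\Phi(\xi)/((\xi-r_1)(\xi-r_2))$ vanishes at infinity. Its only poles are the simple poles $-bh_i$, with residues $\beta_i$. So it equals $\sum_i\beta_i/(\xi+bh_i)$, which is the factorization. The two remaining identities express that $g_{a,b}(0)=1$ and $g_{a,b}'(0)=-(2a+b)$. □

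Thus $r_1,r_2$ are the lengths of two explicit steps, and $\omega$ is the mean length of an implicit step. Without constraints the implicit step has length $b$ and can dominate. Here it cannot.

**Lemma 3.1** *Let $n=2$, $h_{1,2}=3\mp2\sqrt2$ and $m_{1,2}=(2\mp\sqrt2)/4$. Then (2.5) holds, and $7\omega\le3(r_1+r_2)$ for all $a,b>0$.*

*Proof* We have $h_1h_2=1$, $h_1+h_2=6$ and $m_1+m_2=m_1h_2+m_2h_1=1$. This gives (2.5). Furthermore,
$$E(\zeta)=\frac{1+\eta\zeta}{(1+bh_1\zeta)(1+bh_2\zeta)},\qquad\eta=b(\beta_1h_2+\beta_2h_1)=6b-\omega>0. \tag{3.1}$$
By homogeneity we may take $b=1$. The claim is then $\omega\le0.3(2a+1)$, that is, $\eta\ge\eta_0:=5.7-0.6a$. This is clear if $\eta_0\le0$, so let $a<9.5$. The cubic $\chi(\xi)=(\xi^2+6\xi+1)\Phi(\xi)$ is
$$\chi(\xi)=\xi^3+(5-2a)\xi^2+(a^2-10a-4)\xi+a^2=(\xi-r_1)(\xi-r_2)(\xi+\eta).$$
Substitution gives
$$\chi(-\eta_0)=\eta_0\,(0.01+2.44a-0.16a^2)+a^2>0.$$
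Since $\eta_0,r_1,r_2>0$, it follows that $\eta>\eta_0$. □

We can now state the main result.

**Theorem 3.1** *Let $\sigma\delta<1/350$. There exist an affine equilibrium problem satisfying (2.1), in a space of dimension at most $4\kappa+8$, and a point $x^0\in C\setminus\{x^*\}$ such that*
$$\|x^k-x^*\|\ge(1-350\,\sigma\delta)^k\,\|x^0-x^*\| \tag{3.2}$$
*for all $k$ and all sequences of positive parameters $(a_k,b_k)$.*

*Proof* Take $h_i,m_i$ from Lemma 3.1, and let $N$ be the smallest even integer not less than $\kappa$. Put $\theta=1-170\sigma\delta$ and $s=\delta/(2h_1)$. Let $\zeta_1,\dots,\zeta_N$ be the roots of
$$(\zeta-7s)^N+\theta^N(\zeta+3s)^N=0. \tag{3.3}$$
They lie on the circle $|\zeta-7s|=\theta|\zeta+3s|$. This circle has the real diameter $[\ell,\ell']$, where
$$\ell=\frac{7-3\theta}{1+\theta}\,s\ge2s=\frac\delta{h_1},\qquad \ell'=\frac{7+3\theta}{1-\theta}\,s\le\frac1{34\sigma h_1}\le\frac1{\sigma h_2}.$$
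The last inequality holds because $h_2/h_1=17+12\sqrt2<34$. On the circle we have $\operatorname{Re}\zeta\ge\ell$ and $\operatorname{Re}(1/\zeta)\ge1/\ell'$. Hence (2.7) holds.

Define $D(t)=(1+7st)^N+\theta^N(1-3st)^N$. Factoring the left-hand side of (3.3) and evaluating it at $\zeta=-1/t$, we obtain
$$\prod_{j=1}^N(1+t\zeta_j)=\frac{D(t)}{D(0)}.$$
Since $N$ is even, for $t\ge0$ we have
$$(1+7st)^N\le D(t)\le2(1+7st)^N,\qquad D(-t)\ge\theta^N(1+3st)^N.$$
Proposition 3.1 and (3.1) now give, for all $a,b>0$,
$$\prod_{j=1}^Ng_{a,b}(\zeta_j)=\frac{D(-r_1)D(-r_2)D(\eta)}{D(0)D(bh_1)D(bh_2)}\ge\frac18\Big[\theta^2(1+3sr_1)(1+3sr_2)E(7s)\Big]^N.$$
By Jensen's inequality and Lemma 3.1,
$$E(7s)\ge\frac1{1+7s\omega}\ge\frac1{1+3s(r_1+r_2)}\ge\frac1{(1+3sr_1)(1+3sr_2)}.$$
Consequently,
$$\prod_j|g_{a,b}(\zeta_j)|^{1/N}\ge8^{-1/N}\theta^2\ge(1-3\sigma\delta)(1-340\sigma\delta)\ge1-350\sigma\delta.$$
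Lemma 2.2 with $\mu_j=1/N$ completes the proof. □

**Remark 3.1** By [15, Theorem 3.2 and Remark 3.1], the choice $a_k=b_k=\sigma$ gives the rate $1-\sigma\delta$ on every problem satisfying (2.1). So the optimal rate over all parameter rules is $1-\Theta(\sigma\delta)$. We have not tried to optimize the constant 350.

**Remark 3.2** The product over the roots of (3.3) is a discrete form of the Poisson–Jensen formula. Averaging logarithms over a spectral curve is classical for polynomial iterations [3,8]. It does not suffice for rational ones, whose poles can cancel the effect of the zeros. Lemma 3.1 is what excludes this cancellation.

**Remark 3.3** The example is a Nash equilibrium problem. If $\zeta_j=\alpha+i\beta$, its $j$th block is the zero-sum game with payoff $\frac\alpha2\langle Qx,x\rangle-\beta\langle Qx,y\rangle-\frac\alpha2\langle Qy,y\rangle$, in which both players are restricted to the line $\mathbb Rv$. If the parameters and $k$ are prescribed, one of these four-dimensional blocks already satisfies (3.2).

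The feasible set above has empty interior. Over a finite horizon, it can be replaced by a box.

**Corollary 3.1** *Let $\sigma\delta<1/350$. There is an equilibrium problem on a full-dimensional box, with $B$ affine and satisfying (2.1), that has the following property. For every $K\in\mathbb N$ and every compact set $\Gamma\subset(0,\infty)^2$, there is a feasible $x^0\ne x^*$ such that (3.2) holds for all $k\le K$ and all sequences of parameters in $\Gamma$.*

*Proof* Let $V$ be the feasible subspace in Theorem 3.1, and use orthonormal coordinates adapted to $V\oplus V^\perp$. Keep $M$, and set $q=(0,\mathbf 1)$ and $C'=[-1,1]^{2N}\times[0,1]^{2N}$. The solution on $C'$ is $0$.

First run the method on $V$ with this $q$, starting from $\varepsilon$ times the point of Theorem 3.1. By (2.3) and (2.4), the points $x^k,z^k$ do not depend on $q$. They are $O(\varepsilon)$, uniformly for $k\le K$ and parameters in $\Gamma$. So every point that is projected has the form $-a_kq+O(\varepsilon)$. For small $\varepsilon$, the projections onto $V$ and onto $C'$ agree at such points. The iterates on $V$ and on $C'$ therefore coincide for $k\le K$. □

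The next result shows that the obstruction comes from the exact constraint. It applies, for instance, when $N_C$ is replaced by a positive multiple of the penalty operator $I-P_C$.

**Theorem 3.2** *Put $c=\sqrt{\sigma\delta}$ and $t=\sqrt{\sigma/\delta}$.*

(a) *Let $A:H\to H$ be monotone and $L$-Lipschitz continuous, and let $B$ satisfy (2.1). Take $(a_k,b_k)=(t,t)$ for even $k$ and $(\varepsilon,t)$ for odd $k$. If $\varepsilon>0$ is below a threshold depending only on $\sigma,\delta,L$, then*
$$\|x^{2k}-x^*\|\le(1+1/c)(1-c)^k\|x^0-x^*\|\quad\forall k.$$

(b) *There are linear operators on $\mathbb R^2$, with $A$ monotone, $\|A\|=1/t$ and $B$ satisfying (2.1), such that every iteration multiplies the error by at least $(1-c)/\sqrt{1+c}$, whatever the parameters.*

*Proof* (a) Let $G_{a,b}$ be the iteration map, and set $G_0=J_{tB}(I-tA)$ and $S=I+tB$. Then $G_0G_{t,t}=T^2$, where $T=J_{tB}(I-tA)J_{tA}(I-tB)$ is the Peaceman–Rachford map. It satisfies $Tx^*=x^*$ and
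$$ST=(2J_{tA}-I)(2J_{tB}-I)S.$$
We recall the estimate of [9]. For $e=x-y$ and $d=Bx-By$, (2.1) gives $\|e\|^2+t^2\|d\|^2\le2t\langle e,d\rangle/c$. Hence $\|e-td\|^2\le\frac{1-c}{1+c}\|e+td\|^2$, which bounds the Lipschitz constant of $2J_{tB}-I$. As $2J_{tA}-I$ is nonexpansive,
$$\|ST^2x-Sx^*\|\le\frac{1-c}{1+c}\,\|Sx-Sx^*\|.$$
In an iteration with parameters $(\varepsilon,t)$ from $x$ to $x^+$, nonexpansiveness of the resolvents gives
$$\|\bar y-x\|\le\varepsilon\|(A+B)x\|,\quad\|z-G_0x\|\le(1+tL)\|\bar y-x\|,\quad\|x^+-z\|\le\varepsilon\|(A+B)z\|.$$
The operator $A+B$ is Lipschitz continuous and vanishes at $x^*$, and $G_0x^*=x^*$. So $\|G_{\varepsilon,t}x-G_0x\|=O(\varepsilon)\|x-x^*\|$, with a constant depending only on $\sigma,\delta,L$. Moreover, $G_{t,t}$ is $(1+1/c)^2$-Lipschitz continuous and fixes $x^*$, and
$$\|x-y\|\le\|Sx-Sy\|\le(1+1/c)\|x-y\|.$$
Thus each pair of iterations multiplies $\|Sx-Sx^*\|$ by at most $\frac{1-c}{1+c}+O(\varepsilon)$. This is at most $1-c$ for small $\varepsilon$.

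(b) On $\mathbb C$, take $A=i/t$ and $B=(c+i\sqrt{1-c^2})/t$. Then $\operatorname{Re}B=\delta$ and $\operatorname{Re}(1/B)=\sigma$. An iteration is the multiplication by
$$\frac{(1-aB)^2(1-bA)}{(1+aA)^2(1+bB)}.$$
It remains to note that $|1-aB|^2\ge(1-c)|1+aA|^2$ and $|1+bB|^2\le(1+c)|1-bA|^2$. □

## 4 Application to structured equilibrium problems

We return to $A=N_C$ and examine how much the symmetry of $B$ helps. For affine problems the answer is governed by the angle.

**Theorem 4.1** *Let $0<\psi<\pi/2$ and $p=\pi/(2\pi-2\psi)$. The constants below depend only on $\psi$ and $\nu$.*

(a) *Let $0<\nu<p$. For all sufficiently large $\kappa$, there exist a finite-dimensional affine problem of angle at most $\psi$ satisfying (2.1) and a point $x^0\in C\setminus\{x^*\}$ such that*
$$\|x^k-x^*\|\ge\exp(-c_1\kappa^{-\nu}k)\,\|x^0-x^*\|$$
*for all $k$ and all sequences of positive parameters.*

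(b) *Let $p<\nu<1$. There is a list of at most $c_2\kappa^\nu$ pairs of positive parameters, depending only on $\sigma,\delta,\psi,\nu$, that halves the error from every $x^0\in C$ on every affine problem of angle at most $\psi$ satisfying (2.1).*

*Proof* (a) Choose $\varepsilon\in(0,1)$ with $\varepsilon^\nu<\cos(\nu(\pi-\psi))$.

*Step 1: the implicit step can be made arbitrarily short.* Take $m_i=1/n$ and $h_i=2^i\bar h$, where $\bar h=\frac1n\sum_{i=1}^n2^{-i}$. Then (2.5) holds. Put $\tau=2a+b$. The indices with $bh_i\le\tau/\sqrt n$ contribute at most $\tau/\sqrt n$ to $\omega$. For the other indices we use $\beta_ibh_i\le\tau^2/(nbh_i)$, and these bounds form a geometric sum not exceeding $2\tau/\sqrt n$. So $\omega\le3\tau/\sqrt n$. We fix $n$ so large that $3\omega\le\varepsilon(r_1+r_2)$ for all $a,b>0$.

*Step 2: reduction to one real parameter.* Let $\operatorname{Re}\zeta\ge0$ and $\xi=\omega|\zeta|$. We claim that $|E(\zeta)|\ge1/(1+3\xi)$. If $\xi\le1/2$, this follows from $|1-E(\zeta)|\le\xi$. If $\xi\ge1/2$, we use that the terms of $E(\zeta)$ lie in one quadrant:
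$$|E(\zeta)|\ge\frac1{\sqrt2}\sum_i\frac{\beta_i}{1+bh_i|\zeta|}\ge\frac1{\sqrt2(1+\xi)}\ge\frac1{1+3\xi}.$$
Together with Step 1, this gives
$$\ln|g_{a,b}(te^{i\psi})|\ge F(r_1t)+F(r_2t),\qquad F(t)=\ln\frac{|1-te^{i\psi}|}{1+\varepsilon t}. \tag{4.1}$$
The function $F$ is negative on $(0,t_0)$ and positive on $(t_0,\infty)$, where $t_0=2(\cos\psi+\varepsilon)/(1-\varepsilon^2)$. Furthermore, $F(t)\ge-c_0t$ for some constant $c_0$, and $tF'(t)$ is bounded. By Lemma 2.3, used with the angles $\psi$ and $\pi$, and by the choice of $\varepsilon$, we have $\int_0^\infty F(t)t^{-1-\nu}dt>0$. Choose $t_1>t_0$ with $\int_0^{t_1}F(t)t^{-1-\nu}dt\ge0$.

*Step 3: averaging.* Set $\ell=\delta/(h_1\cos\psi)$ and $K=\kappa\cos^2\psi\cdot h_1/h_n$, and assume $K\ge2$. The numbers $te^{i\psi}$ with $t\in[\ell,K\ell]$ satisfy (2.7). Let $\mu$ be the probability measure on $[\ell,K\ell]$ with density $Z\ell^\nu t^{-1-\nu}$, where $Z=\nu/(1-K^{-\nu})$. For $r>0$ and $s=r\ell$,
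$$\int F(rt)\,d\mu(t)=Zs^\nu\int_s^{Ks}F(t)\,t^{-1-\nu}dt.$$
If $Ks\ge t_1$, this is nonnegative, by the signs of $F$ and the choice of $t_1$. If $Ks<t_1$, it is at least
$$-\frac{Zc_0}{1-\nu}\,s^\nu(Ks)^{1-\nu}\ge-\frac{Zc_0t_1}{1-\nu}\,K^{-\nu}.$$

Split $[\ell,K\ell]$ into finitely many intervals of logarithmic length at most $K^{-\nu}$. Move the mass $\mu_j$ of the $j$th interval to one of its points $s_j$. Since $tF'(t)$ is bounded, the integral changes by $O(K^{-\nu})$, uniformly in $r$. By (4.1), the points $\zeta_j=s_je^{i\psi}$ satisfy
$$\sum_j\mu_j\ln|g_{a,b}(\zeta_j)|\ge-c_1\kappa^{-\nu}\quad\forall a,b>0.$$
The problem (2.6) has angle $\psi$, and Lemma 2.2 applies.

(b) The numerical range of the complexification of $M_V$ lies in
$$\Omega=\{\zeta:|\arg\zeta|\le\psi,\ \delta\le|\zeta|\le1/\sigma\}.$$
Let $F_0(t)=\ln|1-te^{i\psi}|$. Since $\pi/2<\nu(\pi-\psi)<\pi$, Lemma 2.3 provides $t_2,c_3>0$ such that $\int_{t'}^\infty F_0(t)t^{-1-\nu}dt\le-c_3$ for all $t'\in(0,t_2]$. For a constant $\Lambda\ge1$, put
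$$m=\lceil(\Lambda\kappa/t_2)^\nu\rceil,\qquad R(\zeta)=\prod_{j=1}^m\Big(1-\frac{\Lambda\zeta}{\delta j^{1/\nu}}\Big).$$
Let $\zeta\in\Omega$ and $\xi=\Lambda|\zeta|/\delta\in[\Lambda,\Lambda\kappa]$. The modulus of each factor of $R$ increases with $|\arg\zeta|$. The function $s\mapsto F_0(\xi s^{-1/\nu})$ first decreases, and then increases from $\ln\sin\psi$ to $0$. Comparing the sum with an integral, we get
$$\ln|R(\zeta)|\le\sum_{j=1}^mF_0(\xi j^{-1/\nu})\le\nu\xi^\nu\int_{\xi m^{-1/\nu}}^\infty\frac{F_0(t)}{t^{1+\nu}}\,dt+|\ln\sin\psi|\le-c_3\nu\Lambda^\nu+|\ln\sin\psi|.$$
Fix $\Lambda$ so that $|R|\le1/4$ on $\Omega$. Lemma 2.4 then gives $\|R(M_V)^2\|<1/4$. Take $a_{j-1}=\Lambda/(\delta j^{1/\nu})$ for $1\le j\le m$. By Remark 2.1, sufficiently small $b_{j-1}$ give the result. □

**Remark 4.1** The exponent $p$ is the one that potential theory [8] assigns to polynomial iterations on $\Omega$. So the resolvent of $B$ does not improve the exponent at any angle, whereas the Peaceman–Rachford method has exponent $1/2$ at all angles. A linear operator is $n$-cyclically monotone exactly when its angle is at most $\pi/n$ [2]. For such operators the optimal exponent is therefore $n/(2n-2)$.

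In the symmetric case, the optimal asymptotic rate can be found exactly.

**Theorem 4.2** *Let $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and consider affine problems satisfying (2.1) with $M$ symmetric.*

(a) *There exist such a problem in a separable Hilbert space and a point $x^0\in C\setminus\{x^*\}$ for which $\|x^k-x^*\|\ge\gamma^{2k}\|x^0-x^*\|$ for all $k$ and all sequences of positive parameters.*

(b) *For each $k$, there are positive parameters such that $\|x^k-x^*\|\le5\gamma^{2k}\|x^0-x^*\|$ for all such problems and all $x^0\in C$.*

*Proof* (a) Put $L=1/\sigma$. For $\alpha\in[\delta,L]$, let $s=(\alpha-\delta)/(L-\delta)$. Let $M_\alpha=\delta I+(L-\delta)\Pi$, where $\Pi$ is the orthogonal projector of $\mathbb R^2$ onto the line through $(\sqrt s,\sqrt{1-s})$. On $V=\mathbb Re_1$, the map (2.3) is the multiplication by
$$1-(2a+b)\alpha+(a+b)^2\alpha\Big[\frac{(1-s)\delta}{1+b\delta}+\frac{sL}{1+bL}\Big].$$
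This is a polynomial in $\alpha$ of degree at most two, equal to $1$ at $\alpha=0$.

Let $\alpha(\xi)=\frac{L+\delta}2-\frac{L-\delta}4(\xi+1/\xi)$. This function maps the unit circle onto $[\delta,L]$ and vanishes at $\gamma$. Let $\mu$ be the Poisson measure of the point $\gamma$ on that circle. In $H=L^2(\mu;\mathbb R^2)$, let $M$ act as $M_{\alpha(\xi)}$, and take $q=0$, $C=L^2(\mu;\mathbb Re_1)$ and $x^0\equiv e_1$. Then $x^k=R(\alpha(\xi))e_1$, where $\deg R\le2k$ and $R(0)=1$. Since $\xi^{2k}R(\alpha(\xi))$ is a polynomial in $\xi$,
$$\gamma^{2k}=\Big|\int\xi^{2k}R(\alpha(\xi))\,d\mu\Big|\le\|x^k\|.$$

(b) As in [16], let the numbers $1/a_j$ be the zeros of the Chebyshev polynomial of degree $k$ on $[\delta,L]$. Then $\|\prod_j(I-a_jM_V)^2\|\le4\gamma^{2k}$, and Remark 2.1 applies. □

In the three numerical examples of [15], $B$ is a gradient and $C$ is not affine. For this class, long middle steps do accelerate the method if they are suitably spaced. We adapt the silver stepsizes of [1] and the concatenation technique of [11,17]. The analogous result for the proximal gradient method is in [6]. The difference here is that each long step is explicit in the normal cone and implicit in $B$.

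**Theorem 4.3** *Let $C$ be any nonempty closed convex set, and let $B=\nabla\phi$ satisfy (2.1). Put $\rho=1+\sqrt2$ and $m=2^j$ with $j\ge0$. Take $a_k=\sigma$ for all $k$, $b_0=b_m=\sigma$, and*
$$b_k=2\sigma\rho^{\operatorname{val}(k)-1}\quad(0<k<m),$$
*where $2^{\operatorname{val}(k)}$ is the largest power of $2$ dividing $k$. Then*
$$\|x^{m+1}-x^*\|^2\le\frac{\|x^0-x^*\|^2}{1+2\sigma\delta\rho^j}.$$
*Repeating this list, with $j$ the smallest integer such that $\rho^j\ge\kappa$, gives the relative error $\varepsilon\le1/2$ in $O(\kappa^{\log_\rho2}\ln(1/\varepsilon))$ iterations. Here $\log_\rho2<0.7865$.*

*Proof* A *projection step* from $x\in H$ produces $y=P_C(x-\sigma Bx)$, the vector $u=(x-y)/\sigma-Bx\in N_C(y)$, and the residual $r=By+u$. Say that a list of steps ending with a projection step has *length* $T$ if, for every input $x\in H$, its output satisfies
$$\|y-w\|^2+2T(\phi(y)-\phi(w))+T^2\|r\|^2\le\|x-w\|^2\quad\forall w\in C. \tag{4.2}$$

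*Step 1: one projection step has length $\sigma$.* Let $d=x-y$ and $e=Bx-By$, so that $\sigma r=d-\sigma e$. Co-coercivity gives $\phi(x)\ge\phi(y)+\langle By,d\rangle+\frac\sigma2\|e\|^2$ [4, Theorem 18.15]. Add $\phi(w)\ge\phi(x)+\langle Bx,w-x\rangle$ and $0\ge\langle u,w-y\rangle$, and multiply by $2\sigma$. We obtain
$$2\sigma(\phi(w)-\phi(y))\ge2\langle d,w-y\rangle-\|d\|^2+\sigma^2\|r\|^2,$$
which is (4.2).

*Step 2: two projection steps have length $2\sigma$.* Let the outputs be $(y,r)$ and $(y',r')$. Since $I-\sigma B$ and $P_C$ are nonexpansive and $y=P_C(y+\sigma u)$, we have $\sigma\|r'\|\le\|y-y'\|\le\sigma\|r\|$. Inequality (4.2) for the second step with $w=y$ then gives $\phi(y)-\phi(y')\ge\sigma\|r'\|^2$. Adding (4.2) for the two steps and using these bounds proves the claim.

*Step 3: a middle step.* Let $z=J_{tB}(y-tu)$, so that $z=y-ts$ with $s=Bz+u$. Put
$$D=\langle By-Bz,y-z\rangle=t\langle r-s,s\rangle\ge0.$$
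The gradient inequalities at $z$ and at $y$, together with $u\in N_C(y)$, give $\phi(w)\ge\phi(y)+\langle s,w-y\rangle-D$ for $w\in C$. Hence
$$\|z-w\|^2\le\|y-w\|^2-2t(\phi(y)-\phi(w))+2tD+t^2\|s\|^2. \tag{4.3}$$

*Step 4: two lists of length $T$, joined by a middle step $T/\rho$, have length $\rho T$.* After rescaling $\phi$, we may assume $T=1$. Put $t=1/\rho$, so that $2+t=\rho$. Let the first list map $x$ to $(y,r)$, and let the second map $z$ to $(y',r')$. Put $\Delta=\phi(y)-\phi(y')$. The sum of (4.3) and the two inequalities (4.2) is
$$\|y'-w\|^2+2\rho(\phi(y')-\phi(w))+X\le\|x-w\|^2,$$
where
$$X=2(1+t)\Delta+\|r\|^2+\|r'\|^2-2tD-t^2\|s\|^2.$$
Now use (4.2) for the second list with $w=y$ and with $w=y'$, and (4.3) with $w=y'$. Their sum gives
$$(1-t)\Delta\ge\|r'\|^2-tD-t^2\|s\|^2.$$
Since $(1+t)/(1-t)=\rho$ and $2\rho+1=\rho^2$, it follows that
$$X-\rho^2\|r'\|^2\ge\|r\|^2-\|s\|^2-(1+t^2)\langle r-s,s\rangle=\|r-s\|^2+(1-t^2)\langle r-s,s\rangle\ge0.$$

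*Step 5: conclusion.* The passage from $z^0$ to $\bar y^m$ consists of $m$ pairs of projection steps, separated by the middle steps $b_1,\dots,b_{m-1}$. By Steps 2 and 4, it has length $T=2\sigma\rho^j$. Let $r$ be the residual at $\bar y^m$. Taking $w=x^*$ and using strong convexity, we get
$$(1+T\delta)\|\bar y^m-x^*\|^2+T^2\|r\|^2\le\|z^0-x^*\|^2. \tag{4.4}$$
For a middle step $t=\sigma$, inequality (4.3) gives $\|z-x^*\|^2\le\|y-x^*\|^2+\sigma^2\|r\|^2$, because $2\langle r,s\rangle-\|s\|^2\le\|r\|^2$. With Step 1, this yields
$$\|z^0-x^*\|\le\|x^0-x^*\|,\qquad\|x^{m+1}-x^*\|^2\le\|\bar y^m-x^*\|^2+\sigma^2\|r\|^2.$$
Finally, $T\ge2\sigma$ and $\sigma\delta\le1$ imply $T^2\ge(1+T\delta)\sigma^2$. The result follows from (4.4). □

## 5 Conclusion

For co-coercive and strongly monotone equilibrium problems, the rate $1-\sigma\delta$ of Vuong and Strodiot can be improved only by a constant factor in the number of iterations, however the parameters are chosen. Variable parameters do change the order of the rate when the normal cone is replaced by a Lipschitz continuous operator, when the problem is affine with angle less than $\pi/2$, or when $B$ is a gradient.

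Two questions are not settled here. The first is the best constant in Theorem 3.1. The second is the exact exponent for gradient operators, which Theorems 4.2 and 4.3 place between $1/2$ and $\log_{1+\sqrt2}2$. The upper value is optimal for the gradient method with prescribed steps [13], but we have not transferred that lower bound to the present method.
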